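# Online Active Learning with Repeated Weak Labels: Optimal Polynomial-Time Regret Exponents under LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear classification with a strong annotator, whose labels have mean $u^\top x$, and a weak annotator, whose mean is shrunk by one of $r$ positive factors that depends on the instance in an unknown way. The case $r=2$ is the model of Malagò, Cesa-Bianchi and Renders. With unlimited computation, one weak label per instance gives regret $\widetilde O(\sqrt{dT})$ over $T$ steps in dimension $d$. We determine the optimal rates in polynomial time for constant $r\ge2$. Our lower bounds assume subexponential hardness of learning parity with noise (LPN), and hold for large $d$ and any horizon polynomial in $d$.

With fewer than $r$ independent weak labels per instance, the weak annotator is essentially useless in the worst case. With $r$ of them, the strong annotator can be dropped, and the optimal exponent of $T$ in the regret is $1-\frac1{2r}$. More generally, suppose the factors are known and the learner may buy $D$ strong labels and $N$ weak labels, at most $k\ge r$ per instance. If $D$ and $N/k$ lie between a fixed polynomial in $d,\ln T$ and $T$, and $k\le T$, the optimal regret is $T\min\{D^{-1/2},(k^{r-1}N)^{-1/(2r)}\}$ up to factors polynomial in $d$ and $\ln T$.

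## 1 Introduction

A selective sampler classifies a stream of instances and pays for the labels it chooses to see. When all labels have mean $\Delta=u^\top x$, algorithms based on regularized least squares control both the regret and the number of queries [6, 11], and the theory extends to general regression models [24]. In practice there is often a second source of labels, which is cheaper and less reliable. The basic question is how much of the expensive source it can replace.

Malagò, Cesa-Bianchi and Renders [22] gave a simple model for this question. Their weak annotator behaves like the strong one, except on an unknown region where its label is flipped with probability $p<1/2$. Its mean is therefore $\Delta$ or $(1-2p)\Delta$. They propose to learn where the annotators disagree and to send those instances to the strong one. Their concentration inequality for the resulting estimator contains a bias term, and they leave open whether it leads to a useful regret bound.

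We determine the worst-case trade-off for this model, and for its extension to any constant number $r$ of noise levels, up to factors polynomial in $d$ and $\ln T$. The two annotators have the same Bayes classifier, so strong labels are statistically unnecessary. The obstacle is computational, and it depends on the number $k$ of independent weak labels available for *the same instance*. The table gives the regret when $k$ is constant, the total number of weak labels is unrestricted, and there are $D$ strong labels with $d\le D\le T$. It omits the factors just mentioned, and its lower bounds assume hardness of LPN.

| Learner | Regret |
|---|---|
| Unlimited time, $k=1$, no strong labels | at most $\sqrt T$ |
| Polynomial time, $k<r$ | $T/\sqrt D$ (tight) |
| Polynomial time, $k\ge r$ | $\min\{T/\sqrt D,\ T^{1-1/(2r)}\}$ (tight) |

Thus in the protocol of [22], where $r=2$ and $k=1$, no efficient way of mixing the annotators does substantially better in the worst case than ignoring the weak one. A second weak label gives regret $\widetilde O((dT)^{3/4})$ with no strong labels and no knowledge of $p$ or of the region. The exponent $3/4$ is optimal for efficient learners.

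To see why the second label matters, note that the weak mean $m$ satisfies $(m-\Delta)(m-(1-2p)\Delta)=0$ everywhere. Two labels give unbiased estimates of $m$ and $m^2$, so this identity can be tested without locating the noisy region. Our algorithm forecasts the powers of $m$ so as to pass such tests, and an algebraic lemma converts the forecasts into a confidence statement about the sign of $\Delta$. Conversely, a choice among $r$ levels is enough to hide all the information that the first $r-1$ powers of $m$ carry in high-degree parities. When the margins are of order $\gamma$, the $r$-th power takes about $\gamma^{-2r}$ instances to notice.

Learning from weak and strong labelers was studied in the i.i.d. setting in [26, 32]. Zhang and Chaudhuri [32] save strong labels when a given hypothesis class captures the region of disagreement. We make no assumption on the region, and our lower bound does not apply when it is simple. Our weak annotator is an instance of the Massart generalized linear model of [9]. Under Massart noise, small regret is achievable inefficiently [4]. The known distribution-free efficient algorithms [8, 9, 12, 15] compete with the error of the noisiest admissible annotator, which does not give sublinear regret, and for halfspaces this limitation is inherent under lattice assumptions [14]. Our lower bound is in the spirit of [14], but it covers strong queries and repeated labels and gives exact exponents. Repeated labeling has been studied as a way to improve label quality [10, 25] and to identify the noise [21]. Here one label already suffices to learn the classifier, and repetition makes it possible to do so efficiently.

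Several of our tools are borrowed. Removing an unknown assignment by multiplying equations is the idea behind generalized PCA [27]. Choosing forecasts that defeat an online learner of tests is defensive forecasting [17, 29]; see [19] for moments and [16] for the general reduction, of which we use a square-loss version. The query rule follows [6, 11]. The lower bound uses moment matching, as in [13, 30], and the block and Vandermonde encodings of noisy linear equations from [3, 20].

Section 2 states the results. Section 3 describes the algorithms, Section 4 analyzes the main one, and Section 5 proves the lower bound.

## 2 Online Learning from Repeated Labels

Fix $r\ge2$ distinct levels $\mathcal A=\{\alpha_1,\dots,\alpha_r\}\subset[\alpha,1]$, where $\alpha>0$. The horizon $T\ge\max\{d,2\}$ is known, and $u\in\mathbb R^d$ is unknown with $\|u\|\le T$. Step $t$ proceeds as follows.

1. The environment picks an instance $x_t$ and a level $a_t\in\mathcal A$, possibly depending on the past. We require $\|x_t\|\le1$ and $|\Delta_t|\le1$, where $\Delta_t=u^\top x_t$.
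2. The learner sees $x_t$ and predicts $\widehat y_t\in\{-1,+1\}$.
3. The learner orders a batch of at most $k$ weak labels, and may then order a strong label. These $\pm1$ labels are conditionally independent. Weak labels have mean $a_t\Delta_t$ and the strong label has mean $\Delta_t$.

The model of [22] has $\mathcal A=\{1,1-2p\}$ and $k=1$, with $a_t$ a fixed function of $x_t$. We write $N$ and $D$ for the total budgets of weak and strong labels. The regret is
$$R_T=\sum_{t=1}^T|\Delta_t|\,\mathbb 1\{\widehat y_t\Delta_t<0\}.$$
Its expectation is the expected number of mistakes on the strong labels in excess of the Bayes classifier.

Let $T_\varepsilon$ be the number of steps with $|\Delta_t|\le\varepsilon$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $r$ and $\alpha$, except in Section 5, where they depend on $\mathcal A$. For our algorithms we count real arithmetic operations, including root finding in degree $r$, and do not discuss rounding. Put
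$$\beta=Cd^{2r-1}\ln T,\qquad W=\beta d^r\ln T.$$

**Theorem 1.** *Let $r\le k\le T$ and $\varepsilon_0\ge0$. Algorithm 1 needs to know $\mathcal A$, or only $\alpha$ if $r=2$. It runs in time $T^{O(r)}$ and uses no strong labels. There is $\sigma\le\min\{1,C\sqrt{(\ln T)/k}\}$ such that, with probability at least $1-3/T$, for every positive $\varepsilon\ge\varepsilon_0$,*
$$R_T\le\varepsilon T_\varepsilon+C\beta\left(1+\sigma^{2r}\varepsilon^{1-2r}\right),$$
*and the number of steps at which labels are ordered is at most*
$$T_\varepsilon+CW(1+\sigma/\varepsilon)^{2r}.$$
*In the last bound, $T_\varepsilon$ can be omitted when $\varepsilon=\varepsilon_0$.*

Taking $\varepsilon_0=0$ and optimizing $\varepsilon$ gives regret $\widetilde O\big((dT)^{1-1/(2r)}\big)$. Proposition 7 shows that this rate does not require knowing the levels, for any $r$. If all margins $|\Delta_t|$ are bounded away from zero, both the regret and the number of queried steps are polylogarithmic in $T$.

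The lower bound rests on the following assumption, used in cryptography in [31]. The fastest known attack takes time $2^{O(n/\log n)}$ [5].

**LPN assumption.** Let $s$ be uniform in $\mathbb F_2^n$. An LPN sample is a pair $(h,Y')$, with $h$ uniform in $\mathbb F_2^n$ and $Y'\in\{\pm1\}$ of conditional mean $\frac12(-1)^{\langle s,h\rangle}$. For every constant $C$ and all large $n$, no randomized circuit of size $2^{C\sqrt n}$ distinguishes independent LPN samples from uniform pairs with advantage $1/2$.

**Theorem 2.** *Assume LPN, and fix $\mathcal A$, $\eta\in(0,1)$ and $C_0\ge1$. Let $d$ be large enough, $d\le T\le d^{C_0}$, $k\le T$, $N\ge dk$ and $D\ge d$. For every learner with these budgets and Boolean running time at most $d^{C_0}$, there are a vector $u$, a function $a(\cdot)$ and an i.i.d. stream with $a_t=a(x_t)$ such that*
$$\mathbb E R_T\ \ge\ d^{-\eta}\,T\cdot\begin{cases}\sqrt{d/D}&\text{if }k<r,\\[4pt] \min\Big\{\sqrt{d/D},\ \big(\tfrac{d}{k^{r-1}N}\big)^{1/(2r)}\Big\}&\text{if }k\ge r.\end{cases}$$

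Strong labels alone give regret $O(T\sqrt{d\ln T/D})$, as recalled in Section 3. So for $k<r$ the weak annotator saves at most a factor $d^{\eta}\sqrt{\ln T}$ in the worst case. For $k\ge r$, the theorems match as follows.

**Corollary 3.** *Let $r\le k\le T$, $d\le D\le T$ and $CWk\le N\le kT$, and set*
$$\mathcal R=T\min\big\{D^{-1/2},\ (k^{r-1}N)^{-1/(2r)}\big\}.$$
*A polynomial-time learner that knows $\mathcal A$ (only $\alpha$ if $r=2$) has expected regret at most $\mathrm{poly}(d,\ln T)\,\mathcal R$. Under the hypotheses of Theorem 2, every learner considered there has worst-case expected regret at least $\mathcal R$.*

The degree of the polynomial depends only on $r$, while $C_0$ is arbitrary, so the exponents are optimal.

The corollary also settles the question of cost raised in [22]. Within its range and up to its polynomial factor, average regret $\varepsilon$ takes either $\varepsilon^{-2}$ strong labels or $k^{1-r}\varepsilon^{-2r}$ weak ones. One strong label is thus worth $(k\varepsilon^2)^{1-r}$ weak labels, and mixing the sources does no better than using the cheaper one.

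## 3 Selective Sampling Algorithms

We use the Vovk–Azoury–Warmuth forecaster [2, 28], in the form of [7, Theorem 11.8]. With regularizer $\nu>0$ and targets $|e_t|\le2$, it sees a feature vector $\psi_t$ and predicts $\widehat e_t$. For every $\theta$,
$$\sum_t\big[(e_t-\widehat e_t)^2-(e_t-\theta^\top\psi_t)^2\big]\le\nu\|\theta\|^2+4\ln\det\Big(I+\nu^{-1}\sum_t\psi_t\psi_t^\top\Big).\tag{1}$$
Clipping the predictions to $[-2,2]$ preserves this bound.

**Two baselines.** The first asks for a strong label with probability $D/(2T)$ at each step, and runs this forecaster on those steps with $\nu=T^{-2}$. By (1), its predictions satisfy $\mathbb E\sum_{t\le T}(\widehat\Delta_t-\Delta_t)^2\le C(T/D)\,d\ln T$. The regret of their signs is at most $\sum_t|\widehat\Delta_t-\Delta_t|$. The budget runs out with probability at most $e^{-D/6}$, so the expected regret is at most $CT\sqrt{d\ln T/D}$.

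The second baseline is inefficient. It runs exponential weights [7] on one weak label per step, over a $1/T$-net of the possible vectors $u$. Its expected excess of mistakes on the weak labels is $O(\sqrt{dT\ln T})$. This excess equals $\mathbb E\sum_ta_t|\Delta_t|\mathbb 1\{\widehat y_t\Delta_t<0\}$, which is at least $\alpha\,\mathbb ER_T$.

**Tests.** Our algorithm forecasts the vector of powers of the weak mean. Let
$$M(m)=(m,m^2,\dots,m^r),\qquad K=\{\mu\in[-1,1]^r:\mu_2\ge\mu_1^2\}.$$
The set $K$ is convex and contains $M([-1,1])$. The next lemma is the heart of the method. It attaches to each forecast $\mu$ an estimate $\widehat m(\mu)$ of the margin, and a polynomial test $G_\mu$ that refutes the forecast whenever this estimate is badly wrong.

**Lemma 4.** *For each $\mu\in K$ there are a number $\widehat m(\mu)$, a real polynomial $F_\mu$ of degree $r$, and a vector $G_\mu$ of $r$ real polynomials of degree at most $2r-1$, with the following properties.*

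*(a) For all $a\in\mathcal A$ and $|v|\le1$,*
$$\langle M(av)-\mu,\,G_\mu(v)\rangle\ge\|G_\mu(v)\|^2+cF_\mu(v)^2.$$

*(b) For every real $v$, either $\widehat m(\mu)\neq0$ and $v/\widehat m(\mu)\in[\alpha/6,6/\alpha]$, or*
$$|v|+|\widehat m(\mu)|\le5|F_\mu(v)|^{1/r}.$$

*(c) There is a vector $\omega(\mu)$, of dimension and norm at most $C$, such that each coefficient of $F_\mu$ and $G_\mu$ is a fixed linear function of $\omega(\mu)$ of norm at most $C$. The maps $\widehat m$ and $\omega$ are computable from $\mathcal A$, and for $r=2$ they do not depend on $\mathcal A$.*

**Scaling.** To profit from large batches, we divide each instance by a rough estimate $\lambda_t$ of its margin. Let $k'=\lfloor k/(r+1)\rfloor$.

If $k'\le4\ln T$, set $\sigma=\lambda_t=1$. A batch then consists of $r$ labels $\bar y_{t,1},\dots,\bar y_{t,r}$, and it is always *accepted*.

Otherwise set $\sigma=\sqrt{4\ln T/k'}$. A batch consists of $r+1$ groups of $k'$ labels, with averages $\bar y_{t,0},\dots,\bar y_{t,r}$. We maintain an ellipsoid with center $\widehat u_t$, initially the ball of radius $2T$, and put
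$$\lambda_t=\frac{|\widehat u_t^\top x_t|+4\sigma}{\alpha},\qquad J_t=\{z:|az-\bar y_{t,0}|\le2\sigma\text{ for some }a\in[\alpha,1]\}.$$
The set $J_t$ is an interval. The batch is *accepted* if $\widehat u_t^\top x_t\in J_t$. If not, we make a central cut of the ellipsoid method in direction $x_t$, keeping the side of $J_t$.

In both cases, define
$$\widetilde x_t=x_t/\lambda_t,\qquad v_t=\Delta_t/\lambda_t,\qquad Z_{t,j}=\prod_{i=1}^j\mathrm{clip}_{[-1,1]}(\bar y_{t,i}/\lambda_t)\quad(1\le j\le r).$$
Note that $\|\widetilde x_t\|\le1/\sigma\le T$.

**Forecasts and queries.** Let $\Gamma=K\cap(T^{-1}\mathbb Z)^r$. Every point of $K$ is within $1/T$ of $\Gamma$ in each coordinate, as one sees by rounding the first coordinate towards zero and the others upwards. For $\mu\in\Gamma$ define the features
$$\psi_t(\mu)=\omega(\mu)\otimes\big(1,\widetilde x_t,\dots,\widetilde x_t^{\otimes(2r-1)}\big),\qquad\phi_t(\mu)=\omega(\mu)\otimes\big(1,\widetilde x_t,\dots,\widetilde x_t^{\otimes r}\big).$$
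By Lemma 4(c), there are fixed vectors $\theta_0,\dots,\theta_r$ of norm at most $CT^{2r}$ such that
$$F_\mu(v_t)=\theta_0^\top\phi_t(\mu),\qquad G_{\mu,i}(v_t)=\theta_i^\top\psi_t(\mu).\tag{2}$$

We run $r$ copies of the forecaster in (1), with $\nu=T^{-4r}$. Let $\widehat G_t(\mu)\in[-2,2]^r$ be the clipped predictions they would make on the features $\psi_t(\mu)$. With $A_t$ the matrix maintained in Algorithm 1, the confidence radius and the query rule are
$$\rho_t(\mu)=5\big(\beta\,\phi_t(\mu)^\top A_t^{-1}\phi_t(\mu)\big)^{1/(2r)},$$
$$q_t(\mu)=\mathbb 1\big\{|\widehat m(\mu)|\le\rho_t(\mu)\text{ and }\lambda_t\rho_t(\mu)>\varepsilon_0\big\}.$$
The forecast is drawn from a distribution $\mathcal P_t$ on $\Gamma$ that satisfies
$$\max_{z\in\Gamma}\ \mathbb E_{\mu\sim\mathcal P_t}\Big[q_t(\mu)\,\big\langle z-\mu,\widehat G_t(\mu)\big\rangle\Big]\le\frac{2r}{T}.\tag{3}$$
Such a distribution exists by the minimax theorem. Indeed, against any distribution of $z$, one can choose $\mu\in\Gamma$ within $1/T$ of its mean. Finding $\mathcal P_t$ is a linear program of size $T^{O(r)}$.

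**Algorithm 1** Selective sampling with repeated weak labels

> **Parameters:** $k$, $\varepsilon_0$. **Initialization:** $A_1=\nu I$.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$, compute $\lambda_t$, and find $\mathcal P_t$ satisfying (3).
> 2. Draw $\mu_t\sim\mathcal P_t$ and predict $\widehat y_t=\operatorname{sgn}\widehat m(\mu_t)$, where $\operatorname{sgn}0=1$.
> 3. If $q_t(\mu_t)=1$, order a batch of weak labels.
> 4. If a batch is ordered and accepted, *update*: give the $i$-th forecaster the example $(\psi_t(\mu_t),\,Z_{t,i}-\mu_{t,i})$ for each $i$, and set $A_{t+1}=A_t+\phi_t(\mu_t)\phi_t(\mu_t)^\top$. Otherwise set $A_{t+1}=A_t$.
> 5. If a batch is ordered and not accepted, cut the ellipsoid.

## 4 Analysis of the Algorithm

We first construct the tests. We then bound $F$ along the run of the algorithm, and deduce the bounds on regret and queries.

*Proof of Lemma 4.* Write
$$\prod_{j=1}^r(v-m/\alpha_j)=v^r+\sum_{i=1}^rb_im^iv^{r-i},$$
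and define
$$Q(v)=v^r+\sum_{i=1}^rb_i\mu_iv^{r-i},\qquad H_i(v)=-b_iv^{r-i}Q(v).$$
The product vanishes at $m=av$ for every $a\in\mathcal A$. Hence
$$\langle M(av)-\mu,H(v)\rangle=Q(v)^2,\qquad\text{and}\qquad\|H(v)\|^2\le CQ(v)^2\ \text{ for }|v|\le1.\tag{4}$$
So (a) holds for $F=Q$ and $G=c'H$, with $c'$ a small constant. The substitution $(v,\mu_j)\mapsto(-v,(-1)^j\mu_j)$ lets us assume that $\mu_1\ge0$.

*The case $r=2$.* Take this $F$ and $G$, together with $\omega(\mu)=(1,\mu_1,\mu_2)$ and $\widehat m=\operatorname{sgn}(\mu_1)\sqrt{\mu_2}$. Then (c) holds. With $s=\sqrt{\mu_2}\ge\mu_1$ we have
$$Q(v)\ge v^2+s^2-(2s/\alpha)\max\{v,0\}.$$
If $v\le\alpha s/4$ or $v\ge4s/\alpha$, this is at least $(v^2+s^2)/2\ge(|v|+s)^2/4$. This gives (b).

*The case $r\ge3$.* Let $\widehat m=s=\mu_1$ and $I=[s,2s/\alpha]$, and let $w_1,\dots,w_r$ be the complex roots of $Q$. If all of them are within distance $s/2$ of $I$, take $F=Q$ and $G=c'H$ again.

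Otherwise, suppose $w_r$ is at distance more than $s/2$ from $I$. Let $w_j'$ be the point of $I$ nearest to $w_j$, and put
$$P(v)=\prod_{j<r}(v-w_j'),\qquad F(v)=(v-s)P(v),\qquad G=c'\big(FP\,e_1+48\alpha^{-2}H\big),$$
where $e_1$ is the first coordinate vector.

For $v\in I$ we have $|v-w_j'|\le|v-w_j|$. Moreover, both $|v-s|$ and $|av-s|$ are at most $2s/\alpha\le(4/\alpha)|v-w_r|$. Therefore $F^2$ and $|(av-s)FP|$ are both at most $16\alpha^{-2}Q^2$ on $I$.

For $v<s$ we have $s-av\ge\alpha(s-v)$. For $v>2s/\alpha$ we have $av-s\ge\alpha(v-s)/2$. Therefore $(av-s)FP\ge\frac\alpha2F^2$ outside $I$.

Combining these bounds with (4), we get for all $v$
$$\langle M(av)-\mu,G\rangle=c'\big[(av-s)FP+48\alpha^{-2}Q^2\big]\ge c'\big(\tfrac\alpha2F^2+Q^2\big).$$
On $[-1,1]$ we also have $\|G\|^2\le Cc'^2(F^2+Q^2)$, because $P$ is bounded there. So (a) holds for small $c'$.

With either choice, $F$ is monic and its roots have real part at least $s/2$ and modulus at most $3s/\alpha$. If $v\le s/4$ or $v\ge6s/\alpha$, each root is at distance at least $(|v|+s)/5$ from $v$. This proves (b). For (c), let $\omega(\mu)$ list the coefficients of $F$ and $G$. ∎

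For the analysis, imagine that the batch is drawn at every step, whether or not it is ordered. Call step $t$ *accurate* if $|\bar y_{t,0}-a_t\Delta_t|\le\sigma$. When $\sigma=1$, all steps count as accurate. By Hoeffding's inequality, a group average deviates from its mean by more than $\sigma$ with probability at most $2/T^2$. So all steps are accurate with probability at least $1-2/T$.

Let $\mathbb E_t$ denote expectation given the past, $x_t$, $a_t$ and $\bar y_{t,0}$. Under $\mathbb E_t$, the forecast $\mu_t$ has law $\mathcal P_t$ and is independent of $Z_t$.

**Lemma 5.** *If step $t$ is accurate and its batch is accepted, then*
$$|\Delta_t|\le\lambda_t\le7\alpha^{-2}(|\Delta_t|+\sigma)\qquad\text{and}\qquad\|\mathbb E_tZ_t-M(a_tv_t)\|\le C/T.$$
*If all steps are accurate, there are at most $Cd^2\ln T$ cuts.*

*Proof.* This is immediate when $\sigma=1$, so let $\sigma<1$. Acceptance and accuracy give $|a\,\widehat u_t^\top x_t-a_t\Delta_t|\le3\sigma$ for some $a\in[\alpha,1]$. Hence
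$$\alpha|\Delta_t|\le|\widehat u_t^\top x_t|+3\sigma,\qquad\alpha|\widehat u_t^\top x_t|\le|\Delta_t|+3\sigma.$$
It follows that $|\Delta_t|+\sigma\le\lambda_t\le7\alpha^{-2}(|\Delta_t|+\sigma)$.

Each factor of $Z_{t,j}$ is therefore clipped with probability at most $2/T^2$, and by an amount at most $1/\lambda_t\le T$. The factors are independent, which gives the bound on the bias.

On an accurate step, every $u'$ within distance $\sigma$ of $u$ has $u'^\top x_t\in J_t$. So this ball survives all cuts. Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$ [18]. Hence there are at most $(2d+2)d\ln(2T/\sigma)$ cuts. ∎

Write $F_t=F_{\mu_t}(v_t)$, and let $\mathcal U$ be the set of steps with an update.

**Lemma 6.** *With probability at least $1-3/T$, all steps are accurate and*
$$\sum_{t\in\mathcal U}F_t^2\le Cd^{2r-1}\ln T.$$

*Proof.* Let $\chi_t$ indicate that step $t$ is accurate and that its batch would be accepted. It is constant under $\mathbb E_t$. Abbreviate $q_t=q_t(\mu_t)$, $G_t=G_{\mu_t}(v_t)$, $\widehat G_t=\widehat G_t(\mu_t)$ and $e_t=Z_t-\mu_t$. With $c$ as in Lemma 4(a), define
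$$X_t=\chi_tq_t\big(\|e_t-\widehat G_t\|^2-\|e_t-G_t\|^2-cF_t^2\big),$$
$$V_t=\chi_tq_t\big(\|\widehat G_t\|^2+\|G_t\|^2+cF_t^2\big).$$
Expanding the squares,
$$X_t=\chi_tq_t\big(\|\widehat G_t\|^2-2\langle e_t,\widehat G_t\rangle+2\langle e_t,G_t\rangle-\|G_t\|^2-cF_t^2\big).$$

Suppose $\chi_t=1$. Then $|v_t|\le1$, so all these quantities are bounded by $C$. By Lemma 5, replacing $Z_t$ with $M(a_tv_t)$ changes $\mathbb E_tX_t$ by at most $C/T$. Now apply (3) to the first inner product, with $z\in\Gamma$ nearest to $M(a_tv_t)$, and apply Lemma 4(a) to the second. We obtain
$$\mathbb E_tX_t\ge\mathbb E_tV_t-C/T,\qquad X_t^2\le CV_t\le C.$$
These inequalities also hold when $\chi_t=0$.

Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, a small constant $c''$ gives $\mathbb E_te^{-c''X_t}\le1+C/T$. Hence $\mathbb E\exp(-c''\sum_tX_t)\le e^C$. By Markov's inequality, $\sum_tX_t\ge-C\ln T$ with probability at least $1-1/T$.

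If all steps are accurate, then $\chi_tq_t=1$ exactly on $\mathcal U$. The features $\psi_t$ have dimension $O(d^{2r-1})$ and norm $T^{O(r)}$. So (1) and (2) give
$$\sum_tX_t\le Cd^{2r-1}\ln T-c\sum_{t\in\mathcal U}F_t^2.$$
The two bounds on $\sum_tX_t$ prove the lemma. ∎

*Proof of Theorem 1.* We work on the event of Lemma 6 and drop the argument $\mu_t$. Choose the constant in $\beta$ so that $\nu\|\theta_0\|^2+\sum_{t\in\mathcal U}F_t^2\le\beta$. Then $\theta_0^\top A_t\theta_0\le\beta$ for all $t$. By (2) and the Cauchy–Schwarz inequality,
$$5|F_t|^{1/r}\le\rho_t\qquad\text{at every step.}\tag{5}$$

*Regret.* Steps with $|\Delta_t|\le\varepsilon$ contribute at most $\varepsilon T_\varepsilon$. Consider a step with $\widehat y_t\Delta_t<0$ and $|\Delta_t|>\varepsilon$. The first alternative of Lemma 4(b) fails, so
$$|v_t|+|\widehat m|\le5|F_t|^{1/r}\le\rho_t.$$
In particular $|\widehat m|\le\rho_t$ and $\lambda_t\rho_t\ge|\Delta_t|>\varepsilon_0$. So a batch is ordered, and the step is a cut or an update. Cuts contribute at most $Cd^2\ln T\le C\beta$.

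At an update, Lemma 5 gives $|v_t|\ge c|\Delta_t|/(|\Delta_t|+\sigma)$. Therefore
$$|\Delta_t|\le CF_t^2\,|\Delta_t|\,(1+\sigma/|\Delta_t|)^{2r}\le CF_t^2\big(1+\sigma^{2r}\varepsilon^{1-2r}\big).$$
Summing over $\mathcal U$ proves the regret bound.

*Queries.* When a batch is ordered we have $|\widehat m|\le\rho_t$. By (5), either alternative of Lemma 4(b) then gives $|v_t|\le6\rho_t/\alpha$. Together with the query rule, this yields
$$\max\{|\Delta_t|,\varepsilon_0\}\le6\lambda_t\rho_t/\alpha.$$
So by Lemma 5, every update with $\max\{|\Delta_t|,\varepsilon_0\}\ge\varepsilon$ has $\rho_t\ge c\,\varepsilon/(\varepsilon+\sigma)$. For such an update,
$$\min\{1,\phi_t^\top A_t^{-1}\phi_t\}\ge c\,\beta^{-1}(1+\sigma/\varepsilon)^{-2r}.$$
The elliptic potential inequality [1, Lemma 11] states that
$$\sum_{t\in\mathcal U}\min\{1,\phi_t^\top A_t^{-1}\phi_t\}\le2\ln\det(A_{T+1}/\nu),$$
and the right side is at most $Cd^r\ln T$. So there are at most $CW(1+\sigma/\varepsilon)^{2r}$ such updates. The remaining updates number at most $T_\varepsilon$, and there are none when $\varepsilon=\varepsilon_0$. Adding the cuts completes the proof. ∎

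*Proof of Corollary 3.* The lower bound is Theorem 2 with $\eta=1/(2r)$. For the upper bound, the first baseline handles the term $D^{-1/2}$.

For the other term, run Algorithm 1 with $\varepsilon_0=C\sigma(Wk/N)^{1/(2r)}$, and stop ordering if the budget runs out. For suitable constants, Theorem 1 shows that with probability at least $1-3/T$ at most $N/k$ batches are ordered. Since $N/k\le T$, the regret is then at most $C(\varepsilon_0T+\beta)$. Finally, $\varepsilon_0\le C\sqrt{\ln T}\,W^{1/(2r)}(k^{r-1}N)^{-1/(2r)}$, and the additive terms are absorbed because $T(k^{r-1}N)^{-1/(2r)}\ge1$. ∎

**Proposition 7.** *A learner that knows only $r$ and $\alpha$, and orders $r$ weak labels at every step, can achieve $\mathbb ER_T\le C\beta^{1/(2r)}T^{1-1/(2r)}$ in time $T^{O(r)}$.*

*Proof.* For $r=2$ this follows from Theorem 1. For $r\ge3$, take $\sigma=\lambda_t=1$ and $q_t\equiv1$. The estimate $\widehat m=\mu_1$ does not depend on the levels.

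Run separate forecasters for every vector of levels in $([\alpha,1]\cap T^{-1}\mathbb Z)^r$, and let $\widehat G_t$ be their exponentially weighted average. The square loss is exp-concave on bounded sets, so this adds only $C\ln T$ to the bound (1) [7, Section 3.3].

Lemma 4 does not require distinct levels, and rounding the true levels upwards moves $M(a_tv_t)$ by at most $C/T$. So the proof of Lemma 6 applies to the test built from the rounded levels. By Lemma 4(b), $|\Delta_t|^{2r}\le CF_t^2$ whenever $\widehat y_t\Delta_t<0$. Hölder's inequality completes the proof. ∎

## 5 Lower Bounds

We now prove Theorem 2. We build a stream in which the margin is a linear function of hidden bits and is occasionally negative. The labels can be simulated from LPN samples, so a learner that finds the negative instances breaks LPN.

For $z$ uniform in $\{\pm1\}^L$, write $\chi_S(z)=\prod_{i\in S}z_i$ and $\widehat g(S)=\mathbb E[g\chi_S]$. We use two consequences of hypercontractivity [23, Theorems 9.21 and 9.22]. A polynomial $f$ of degree $j$ on the Boolean cube satisfies
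$$\|f\|_{2r}\le(2r-1)^{j/2}\|f\|_2,\qquad\|f\|_2\le e^j\|f\|_1.\tag{6}$$
Let
$$\delta(z)=1+\frac2L\sum_{i=1}^Lz_i\in[-1,3],\qquad\bar a_j=\frac1r\sum_{i=1}^r\alpha_i^j.$$

**Lemma 8.** *There is $c_0\in(0,1)$ such that the following holds for all large $L$, with $L_0=\lceil c_0L\rceil$. There are distributions $\pi_z$ on $\mathcal A$ such that the functions $g_j(z)=\delta(z)^j\,\mathbb E_{a\sim\pi_z}a^j$ satisfy, for $1\le j<r$,*
$$\mathbb Eg_j=\bar a_j,\qquad\widehat g_j(S)=0\quad\text{whenever }0<|S|<L_0.$$

*Proof.* The Vandermonde matrix of the levels is invertible, and the uniform distribution on $\mathcal A$ has full support. So there is $\tau_0\in(0,1/4)$ with the following property. Whenever $|\delta-1|\le2\tau_0$ and $|h_j|\le\tau_0$, the numbers $(\bar a_j+h_j)/\delta^j$, for $1\le j<r$, are the moments of a distribution on $\mathcal A$.

Let $E=\{z:|\delta(z)-1|>2\tau_0\}$, so that $\mathbb P(E)\le2e^{-\tau_0^2L/2}$. On $E$ take $\pi_z$ uniform. Then $|g_j-\bar a_j|\le3^r$ on $E$.

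Let $c_0=\tau_0^2/8$, and let $f$ have degree less than $L_0$. By Cauchy–Schwarz and (6),
$$\mathbb E[|f|\mathbb 1_E]\le\sqrt2\,e^{-\tau_0^2L/8}\,\mathbb E|f|.$$
For large $L$ this implies
$$\big|\mathbb E[f\,(g_j-\bar a_j)\mathbb 1_E]\big|\le\tau_0\,\mathbb E[|f|\mathbb 1_{E^c}].$$
By the Hahn–Banach theorem in $L_1(E^c)$, there is a function $h_j$ on $E^c$, with $|h_j|\le\tau_0$, such that for all these $f$
$$\mathbb E[fh_j\mathbb 1_{E^c}]=-\mathbb E[f\,(g_j-\bar a_j)\mathbb 1_E].$$
On $E^c$, choose $\pi_z$ so that $g_j=\bar a_j+h_j$ for all $1\le j<r$. Then $g_j-\bar a_j$ is orthogonal to every polynomial of degree less than $L_0$. ∎

**The stream.** Set
$$\ell=\lfloor\eta\log_2d\rfloor,\qquad L=\lfloor\ell/10\rfloor,\qquad n=L_0\ell,\qquad B=\Big\lfloor\frac{d}{1+L2^\ell}\Big\rfloor.$$
Choose linear maps $U_1,\dots,U_L:\mathbb F_2^\ell\to\mathbb F_2^n$ such that the images of any $L_0$ of them span $\mathbb F_2^n$. For example, identify $\mathbb F_2^\ell$ with a field and take $U_i\xi=(\xi,\xi w_i,\dots,\xi w_i^{L_0-1})$ for distinct elements $w_i$.

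We use $B$ blocks of coordinates. Block $b$ has a uniform secret $s_b\in\mathbb F_2^n$, a coordinate $(b,0)$, and coordinates $(b,i,\xi)$ for $i\le L$ and $\xi\in\mathbb F_2^\ell$. An instance is generated from a uniform block $b$, uniform $\xi_1,\dots,\xi_L$ and uniform signs $\zeta_1,\dots,\zeta_L$. With $e$ denoting coordinate vectors, let
$$x=\frac{e_{b,0}+\sum_i\zeta_ie_{b,i,\xi_i}}{L+1},$$
$$u_{b,0}=(L+1)\gamma,\qquad u_{b,i,\xi}=\frac{2(L+1)\gamma}{L}(-1)^{\langle s_b,U_i\xi\rangle}.$$
Then $u^\top x=\gamma\delta(z)$, where the hidden bits $z_i=\zeta_i(-1)^{\langle s_b,U_i\xi_i\rangle}$ are uniform. For now, the level is drawn from $\pi_z$ afresh at every step.

The scale is $\gamma=c_1\tau\gamma_0$, where $c_1$ is a small constant, $\tau=2^{-L}/(4r3^r)$, and
$$\gamma_0=\begin{cases}\sqrt{B/D}&\text{if }k<r,\\ \min\big\{\sqrt{B/D},\ (B/(k^{r-1}N))^{1/(2r)}\big\}&\text{if }k\ge r.\end{cases}$$
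We have $\gamma_0\le1$, and $\gamma_0\le k^{-1/2}$ when $k\ge r$. The constraints $\|x\|\le1$, $|u^\top x|\le1$ and $\|u\|\le T$ all hold.

**Truncating the labels.** Consider a batch $y\in\{\pm1\}^{k_1}$ of $k_1\le k$ weak labels. Given $z$, its density relative to the uniform distribution is
$$p_z(y)=\mathbb E_{a\sim\pi_z}\prod_{i=1}^{k_1}\big(1+a\gamma\delta(z)y_i\big)=1+\sum_{j\ge1}g_j(z)f_j(y),$$
where $f_j$ is $\gamma^j$ times the $j$-th elementary symmetric polynomial. Let $\widetilde f_j$ be obtained by clipping $f_j$ to $[-\tau,\tau]$ and subtracting the mean. Define
$$\widetilde p_z=1+\sum_{j=1}^{r-1}g_j(z)\widetilde f_j.$$
Since $|g_j|\le3^j$ and $|\widetilde f_j|\le2\tau$, this is a density and $\widetilde p_z\ge1/2$.

**Lemma 9.** *We have $\mathrm{KL}(p_z\|\widetilde p_z)\le Cc_1^2\,k_1B/N$. The divergence of a strong label from a fair coin is at most $c_1^2B/D$.*

*Proof.* If $k<r$, then $f_j=0$ for $j\ge r$, and $|f_j|\le(\gamma k)^j\le\tau$ for the other $j$. So $\widetilde p_z=p_z$.

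If $k\ge r$, let $\varrho=\gamma\sqrt{k_1}\le c_1\tau$. Then $\|f_j\|_2\le\varrho^j$. For $j<r$, (6) gives
$$\|f_j-\widetilde f_j\|_2^2\le\mathbb E\big[f_j^2\mathbb 1\{|f_j|>\tau\}\big]\le\tau^{2-2r}\,\mathbb Ef_j^{2r}\le C(\varrho/\tau)^{2r}.$$
The terms with $j\ge r$ have total norm at most $\sum_{j\ge r}(3\varrho)^j\le C\varrho^r$. Bounding KL by the $\chi^2$ divergence,
$$\mathrm{KL}(p_z\|\widetilde p_z)\le2\|p_z-\widetilde p_z\|_2^2\le C(c_1\gamma_0)^{2r}k^{r-1}k_1\le Cc_1^2\,k_1B/N.$$
For a strong label, the $\chi^2$ divergence is at most $9\gamma^2\le c_1^2B/D$. ∎

*Proof of Theorem 2.* Suppose that on the stream above, averaging over the secrets,
$$\mathbb ER_T\le\alpha\gamma2^{-L}T/100.\tag{7}$$
We construct a distinguisher for LPN.

*The simulation.* Pick a uniform block $b^*$, which plays the role of the LPN secret. Draw the secrets of the other blocks, and answer truthfully at their steps.

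At a step in block $b^*$, draw a uniform subset $S\subseteq\{1,\dots,L\}$ and uniform signs $\zeta$.

- If $|S|\ge L_0$, take a fresh sample $(h,Y')$. Draw $\xi$ uniformly subject to $\sum_{i\in S}U_i\xi_i=h$, and put $Y=Y'\prod_{i\in S}\zeta_i$.
- Otherwise draw $\xi$ uniformly and put $Y=0$.

The linear map in the first case is onto. So in both cases $x$ has the right distribution and is independent of $S$. For $1\le j<r$, define $V_j=2^{L+1}\widehat g_j(S)\,Y$.

With LPN samples, $\mathbb E[Y\mid x,S]=\frac12\chi_S(z)$ whenever $|S|\ge L_0$. With uniform samples, this conditional mean is zero. By Lemma 8,
$$\mathbb E[V_j\mid x]=\begin{cases}g_j(z)-\bar a_j&\text{for LPN samples,}\\0&\text{for uniform samples.}\end{cases}\tag{8}$$

Answer a strong query with a fair coin. Answer a weak query with a draw from the density
$$1+\sum_{j=1}^{r-1}(\bar a_j+V_j)\widetilde f_j.$$
This function is nonnegative because $|\bar a_j+V_j|\le3^r2^L$ and $|\widetilde f_j|\le2\tau$. The learner does not see $S$ or $Y$. So with LPN samples, (8) shows that the answer has density $\widetilde p_z$ given the learner's view and the secrets.

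Compare the joint law of the secrets, $b^*$ and the learner's view in the real process and in this simulation. In the real process $b^*$ is independent of everything else. So the expected numbers of weak and strong labels ordered in block $b^*$ are at most $N/B$ and $D/B$. By the chain rule and Lemma 9, the divergence of the real law from the simulated one is at most $Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/10$.

*The test.* Let $\mathcal T$ be the set of steps in block $b^*$, and let $T_0=T/B\ge2^\ell\ge2^{10L}$. Write $V_{t,1}$ for the value of $V_1$ at step $t$. The distinguisher answers "LPN" if
$$\mathcal V=\sum_{t\in\mathcal T}\widehat y_tV_{t,1}\ge\alpha2^{-L}T_0.$$
The prediction $\widehat y_t$ is made before $V_{t,1}$ is used. Hence $\mathcal V-\sum_{t\in\mathcal T}\widehat y_t\,\mathbb E[V_{t,1}\mid x_t]$ is a sum of martingale differences. Its standard deviation is at most $C2^L\sqrt{T_0}=o(2^{-L}T_0)$. By (8), with uniform samples the test answers "LPN" with probability $o(1)$.

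Now consider LPN samples. The function $g_1$ has the sign of $\delta$, and $|g_1|\le|\delta|$. So
$$\widehat y\,(g_1-\bar a_1)\ge|g_1|-\bar a_1-2|\delta|\,\mathbb 1\{\widehat y\delta<0\}.$$
At $z=(-1,\dots,-1)$ we have $g_1\le-\alpha$. Therefore
$$\mathbb E|g_1|-\bar a_1=\mathbb E\big[|g_1|-g_1\big]\ge2\alpha2^{-L}.$$
The sum $\sum_{t\in\mathcal T}(|g_1(z_t)|-\bar a_1)$ has mean at least $2\alpha2^{-L}T_0$ and variance at most $CT_0$. Let $R^*$ be the regret incurred in block $b^*$. Then with probability $1-o(1)$,
$$\mathcal V\ge(2-o(1))\,\alpha2^{-L}T_0-2R^*/\gamma.$$

In the real process $\mathbb ER^*=\mathbb ER_T/B$. By (7) and Markov's inequality, $R^*\le\alpha\gamma2^{-L}T_0/4$ with probability at least $0.96$. In the simulation this probability is at least $0.86$. So the test has advantage at least $0.86-o(1)$.

The distinguisher needs the tables of $\pi_z$ and $\widehat g_j(S)$, which have size polynomial in $d$ and can be hard-wired. Its label densities depend on $y$ only through $\sum_iy_i$, so they can be sampled efficiently with negligible error. Since $n=\Theta(\log^2d)$, it is a circuit of size $d^{O(1)}=2^{O(\sqrt n)}$. This contradicts the LPN assumption, so (7) is false.

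*Fixing the levels.* Draw $a(x)\sim\pi_{z(x)}$ once for each instance $x$, independently. This agrees with the process above until some instance repeats, which has probability at most $T^22^{-\ell L}$. The expected regret changes by at most $3\gamma T^32^{-\ell L}=o(\gamma2^{-L}T)$. Hence some fixed $u$ and $a(\cdot)$ give
$$\mathbb ER_T\ge c\,4^{-L}\gamma_0T.$$
Finally, $4^{-L}\ge d^{-\eta/5}$ and $B/d\ge d^{-\eta}/(4L)$. For large $d$ this gives the stated bounds. ∎

The positive result depends on the repeated labels sharing one level. Consider instead a constant number $k$ of annotators of the type in [22], each with its own noisy region and each asked once per instance. Apply the construction with $k+1$ distinct levels in $[1-2p,1]$. Place $x$ in each annotator's noisy region independently, with probability $(1-a(x))/(2p)$. Until an instance repeats, the $k$ labels are independent with mean $a(x)\Delta$, so the first bound of Theorem 2 applies. In the worst case, two labels with a common noisy region are therefore more useful than any constant number with unrelated regions.

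## 6 Conclusion

Assuming hardness of LPN, the worst-case value of a weak annotator to an efficient learner has a sharp threshold, at as many labels per instance as there are noise levels. Below the threshold, strong labels are needed, although the weak ones already contain enough information. At the threshold, the weak annotator suffices, with regret exponent $1-\frac1{2r}$.

Three questions remain. For $k\ge r$, our bounds differ by a polynomial in $d$. For $r\ge3$ and unknown levels, we obtain the optimal exponent of $T$ but not the query bound of Theorem 1. Finally, our hard noisy region has no short description, and we do not know which structured regions allow efficient learning from a single weak label.
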